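# Sharp Sard-type theorems for strict local Pareto minima of order m

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $p\ge2$ objectives on $\mathbb R^n$ and estimate the set of values of those local weak Pareto minimizers which are not strict of order $m\ge2$. After almost every linear perturbation, its Hausdorff dimension is at most $p-2+2/m$ for arbitrary data, at most $p-2+1/(m-1)$ for unconstrained $C^2$ problems, and at most $p+1-m$ for $C^m$ objectives on a semialgebraic set ($m<p+1$). All three bounds are attained with $n=p$. For $C^{p+1}$ objectives on a semialgebraic set, almost every perturbation makes all minimizers strict of order $p+1$. This fails in every Hölder class $C^k$ with $k<p+1$.

## 1. Introduction

In [1] Studniarski characterized strict local minimizers of order $m$ of an arbitrary function by means of lower directional derivatives. Jiménez [2] carried this kind of minimizer over to vector problems. Later, Rahmo and Studniarski [3] defined lower and upper derivatives of vector functions and derived necessary and sufficient conditions for it. These results require little of the objective, but they concern only Pareto minimizers that are strict of order $m$. It is natural to ask how much of the Pareto front they leave out.

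For one objective, generically nothing is left out. After almost every linear perturbation all local minimizers are strict of order two; see [4,5] for smooth and semialgebraic problems. For $p$ objectives, Wan [6] proved that the jet of order $\min\{n,p\}+1$ decides local Pareto optimality for a residual set of $C^\mu$ maps on a compact $n$-manifold, where $\mu>\min\{n,p\}+1$ (see also [7]). Linear perturbations have been studied by transversality methods going back to Mather [8], with applications to strongly convex multiobjective problems [9,10]. Such methods do not apply to the nonsmooth functions admitted in [3].

In this paper we fix the objective $f$, perturb it by a linear map, and measure the set $E_m$ of values of local weak Pareto minimizers that are not strict of order $m$. All local weak Pareto values lie on countably many Lipschitz hypersurfaces, so the trivial bound for $\dim E_m$ is $p-1$. For almost every perturbation we obtain the following.

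| Data | Order | Conclusion |
|---|---|---|
| arbitrary $f$ and feasible set | $m=2$ | $\mathcal H^{p-1}(E_2)=0$ |
| arbitrary $f$ and feasible set | $m\ge2$ | $\dim E_m\le p-2+\frac2m$ |
| $f\in C^k$, $\frac32\le k\le2$, no constraints | $m\ge2$ | $\dim E_m\le p-2+\frac{2}{2+k(m-2)}$ |
| $f\in C^m$, semialgebraic feasible set | $2\le m<p+1$ | $\dim E_m\le p+1-m$ |
| $f\in C^{p+1}$, semialgebraic feasible set | $m=p+1$ | $E_{p+1}=\emptyset$ |

One construction shows that all three dimension bounds are attained, the first of them by a $C^1$ map. It also shows that $C^{p+1}$ is the exact smoothness needed in the last line, and that no fixed order suffices for $C^p$ maps. Unlike the threshold in Sard's theorem, this one does not grow with the number of variables. For $C^k$ maps with $2<k<m$ our upper and lower bounds do not meet (Remark 12).

Several ideas are borrowed. Section 4 makes quantitative the concavity argument familiar from the scalar case. The count of corners in Theorem 7 is in the spirit of [11]. Theorem 8 combines Yomdin's approach to Sard's theorem [12] with an argument of Katz and Rogers [13]. The construction in Section 6 descends from Whitney's example [14] and from the Cantor sets used in the Jarník–Besicovitch theorem [15].

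## 2. Coverings and semialgebraic sets

We write $\|\cdot\|$ for the maximum norm, $|E|$ for outer Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For a noninteger $k$, the class $C^k$ consists of maps whose derivatives of order $\lfloor k\rfloor$ are locally Hölder with exponent $k-\lfloor k\rfloor$. Constants $C$ may change from line to line.

**Lemma 1.** *Let $A$ range over a measure space. Suppose that a set $T_l(A)$ is covered by at most $N_l(A)$ cubes of side $w_l$, where $N_l$ is measurable and $w_l\to0$. If $\sum_l w_l^s\int N_l<\infty$, then $\mathcal H^s(\limsup_l T_l(A))=0$ for almost every $A$.*

**Proof.** The series $\sum_l w_l^sN_l(A)$ converges for almost every $A$. Its tails are the sums associated with arbitrarily fine coverings of the upper limit. □

For subsets of $\mathbb R^d$ we may take $N_l=Cw_l^{-d}\mu_l$, where $\mu_l$ bounds the measure of the $w_l$-neighborhood of $T_l$.

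The next statement is Wongkew's estimate for neighborhoods of algebraic sets [16], applied to a determinantal variety.

**Lemma 2.** *Let $0\le q\le\min\{p,n\}$. In a bounded set of $p\times n$ matrices, those within distance $\delta$ of a matrix of rank at most $q$ have measure at most $C\delta^{(p-q)(n-q)}$.*

We use the standard properties of semialgebraic sets [17]. The proof of the following lemma is the Jacobian argument of [13, Section 3].

**Lemma 3.** *Let $Y\subset\mathbb R\times\mathbb R^p$ be semialgebraic, and let $r>0$. Let $D$ be the set of all $a\in\mathbb R^p$ such that $Y$ contains a segment $\{(t,b+ta):\tau\le t\le\tau+r\}$. Then*
$$|D|\le C r^{-p-1}|Y|,$$
*where $C$ depends only on $p$ and on the number and degrees of the polynomials describing $Y$.*

**Proof.** Choose $b(a)$ and $\tau(a)$ semialgebraically, with bounded complexity. After removing a null set, $D$ is open and these functions are $C^1$. The map $(t,a)\mapsto(t,b(a)+ta)$, defined for $\tau(a)<t<\tau(a)+r$, takes values in $Y$. Its regular points are isolated in their fibers, so each fiber contains at most $C$ of them. By the area formula,
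$$\int_D\int_{\tau(a)}^{\tau(a)+r}|\det(b'(a)+tI)|\,dt\,da\le C|Y|.$$
The determinant is a monic polynomial of degree $p$ in $t$. On at least half of the interval, $t$ is at distance at least $r/(4p)$ from each root. Hence the inner integral is at least $(r/2)(r/4p)^p$. □

## 3. Multiobjective optimization and linear perturbations

Let $p\ge2$, $S\subset\mathbb R^n$ and $f:S\to\mathbb R^p$. We consider the problem
$$\min\{f(x):x\in S\}\tag{1}$$
with the componentwise order. Put $\mathbf 1:=(1,\dots,1)$, and let $\max y$ denote the largest component of $y$. For a given $\bar x\in S$, define
$$\Phi(x):=\max\,(f(x)-f(\bar x)).\tag{2}$$

**Definition 4.** Let $m\ge1$ be a real number. The point $\bar x$ is

(a) a *local weak Pareto minimizer* if $\Phi\ge0$ on $S$ near $\bar x$;

(b) a *local Pareto minimizer* if, for $x\in S$ near $\bar x$, $\Phi(x)\le0$ implies $f(x)=f(\bar x)$;

(c) a *strict local Pareto minimizer of order $m$* if, for some $\alpha>0$, we have $\Phi(x)\ge\alpha\|x-\bar x\|^m$ on $S$ near $\bar x$.

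The distance from $f(\bar x)$ to $f(x)+\mathbb R^p_+$ is the positive part of $\Phi(x)$. Thus (c) agrees with the definition in [2,3]; compare [18].

For $A\in\mathbb R^{p\times n}$, put $f_A(x):=f(x)+Ax$. We denote by $X_m(A)$ the set of local weak Pareto minimizers of $f_A$ on $S$ which are not strict of order $m$, and set
$$E_m(A):=f_A(X_m(A)).$$
Both sets decrease as $m$ increases. When $f_A$ is being minimized, $\Phi$ is formed with $f_A$. In proving statements for almost every $A$, we may restrict $A$ to a bounded cube $\mathcal A$.

Let $d:=p-1$. We identify $\mathbb R^d$ with $\{b\in\mathbb R^p:b_p=0\}$ and put $\pi(y):=y-y_p\mathbf 1$.

## 4. Estimates for arbitrary functions

For a nonempty bounded set $Z\subset S$, define
$$\varphi_{A,b}(x):=\max\,(f_A(x)-b),\qquad V(A,b):=\inf_{x\in Z}\varphi_{A,b}(x).$$
If $V$ is finite at one point, then it is finite and Lipschitz everywhere, and we assume this. Since $V(A,b+s\mathbf 1)=V(A,b)-s$, the set $\{b:V(A,b)=0\}$ is a Lipschitz hypersurface, which $\pi$ maps onto $\mathbb R^d$ in a bi-Lipschitz way.

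We call $x\in Z$ an *$\eta$-minimizer* if $\varphi_{A,b}(x)<V(A,b)+\eta$. Let $T(r,\eta)$ be the set of pairs $(A,b)$ having two $\eta$-minimizers at distance at least $r$. It is open and invariant under $b\mapsto b+s\mathbf 1$.

**Lemma 5.** *There is a constant $C$, depending only on $Z$ and $\mathcal A$, such that*
$$|\{A\in\mathcal A:(A,b)\in T(r,\eta)\}|\le C\eta r^{-2}\quad\text{for all } b\text{ and all }r,\eta>0.$$

**Proof.** For $1\le j\le n$, put $W(s):=V(A+s\mathbf 1e_j^T,b)$. This function is the infimum of the affine functions $\varphi_{A,b}(x)+sx_j$. It is therefore concave, with Lipschitz constant $R:=\sup_Z\|x\|$.

Suppose that at the parameter $s$ there are $\eta$-minimizers $x,x'$ with $x_j-x'_j\ge r$. For $h:=4\eta/r$ we have
$$W(s+h)<W(s)+\eta+hx_j',\qquad W(s-h)<W(s)+\eta-hx_j.$$
Adding these inequalities gives
$$2W(s)-W(s+h)-W(s-h)>2\eta.\tag{3}$$
The left-hand side is nonnegative for every $s$. Its integral over $\mathbb R$ is $h^2$ times the total variation of $W'$, hence at most $2Rh^2$. Thus (3) holds on a set of measure at most $16R\eta r^{-2}$. Apply Fubini's theorem and sum over $j$. □

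**Theorem 6.** *Let $S$ and $f$ be arbitrary. For almost every $A$:*

(a) $\mathcal H^{p-1}(E_2(A))=0$;

(b) $\dim E_m(A)\le p-2+2/m$ *for all* $m\ge2$.

**Proof.** Let $\bar x\in X_m(A)$ and $y:=f_A(\bar x)$. There is a rational open cube $Q\ni\bar x$ such that $\Phi\ge0$ on $Z:=S\cap Q$. We may fix $Q$, since there are countably many choices, and restrict $y$ to a bounded set.

We have $V(A,y)=0$. Moreover, there are $x_l\to\bar x$ in $Z\setminus\{\bar x\}$ with $\Phi(x_l)=o(\|x_l-\bar x\|^m)$. Hence, for every $\delta>0$,
$$(A,\pi(y))\in T(r,\delta r^m)\quad\text{for infinitely many } r\in\{2^{-1},2^{-2},\dots\}.\tag{4}$$
It suffices to estimate the set of points $b=\pi(y)$ satisfying (4).

(a) For $m=2$, conditions (3) and (4) show that, for some $j$,
$$\limsup_{h\to0^+}\frac{2W(0)-W(h)-W(-h)}{h^2}=\infty .$$
The pairs $(A,b)$ with this property form a Borel set. A concave function of one variable is twice differentiable almost everywhere, so for each $b$ the corresponding set of matrices is null. Fubini's theorem gives (a).

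(b) Put $\eta:=r^m$. If $(A,b)\in T(r,\eta)$ and $\|b'-b\|\le\eta$, then $(A,b')\in T(r,3\eta)$. By Lemma 5, a bounded part of the $A$-section of $T(r,\eta)$ in $\mathbb R^d$ is covered by at most $N_r(A)$ cubes of side $\eta$, where
$$\int_{\mathcal A}N_r\le C\eta^{1-d}r^{-2}=C\eta^{-(p-2+2/m)}.$$
Lemma 1 gives the bound for each rational $m$. The remaining orders follow by monotonicity. □

## 5. Estimates for differentiable functions

At an unconstrained local weak Pareto minimizer of a $C^1$ map, the range of the derivative does not contain $\mathbf 1$. Its rank is therefore at most $p-1$. We call the minimizer *regular* if the rank equals $p-1$.

**Theorem 7.** *Let $S=\mathbb R^n$ and $f\in C^k$, where $1\le k\le2$. For almost every $A$ and all $m\ge2$, the values of $f_A$ at the regular points of $X_m(A)$ form a set of dimension at most*
$$p-2+\frac{2}{2+k(m-2)}.\tag{5}$$
*If $k\ge3/2$, the same bound holds for the whole set $E_m(A)$.*

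**Proof.** By Theorem 6 and monotonicity, we may assume that $k>1$ and fix $m>2$.

*Step 1: localization.* At a regular minimizer, $\pi\circ f_A$ is a submersion. Using countably many choices, we may fix closed cubes $Z$ and $\mathcal A$ such that $\pi\circ f_A$ is a submersion on $Z$ for all $A\in\mathcal A$. We need only consider minimizers on $Z$ lying in the interior of the concentric cube $\frac14Z$.

Add to $f$ a term $\omega\mathbf 1$, where $\omega\ge0$ is smooth, vanishes on $\frac14Z$, and is large outside $\frac12Z$. This preserves $\pi\circ f_A$ and the minimizers under consideration. It also ensures that all $1$-minimizers of every $\varphi_{A,b}$ lie in $\frac12Z$. We suppress $A$ in the notation; all constants are uniform in $A\in\mathcal A$.

Let $x\in\frac12Z$. For small $\Delta\in\mathbb R^d$, the implicit function theorem gives $x(\Delta)\in Z$ such that $\|x(\Delta)-x\|\le C\|\Delta\|$ and
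$$f_A(x(\Delta))=f_A(x)+\Delta+g(\Delta)\mathbf 1,\qquad g(\Delta)=\langle\xi,\Delta\rangle+O(\|\Delta\|^k),$$
where $\xi$ depends on $x$ and is bounded. Consequently,
$$\varphi_{b+\Delta}(x(\Delta))=\varphi_b(x)+\langle\xi,\Delta\rangle+O(\|\Delta\|^k).\tag{6}$$
Taking an exact minimizer for $x$, we obtain bounded vectors $\xi(b)$ with
$$V(b')\le V(b)+\langle\xi(b),b'-b\rangle+C_0\|b'-b\|^k.\tag{7}$$
Since $V$ is Lipschitz, we can enlarge $C_0$ so that (7) holds for all $b,b'\in\mathbb R^d$.

For small $r$, put
$$\eta:=r^m,\qquad \rho:=r^{2/k},\qquad w:=r^{m-2}\rho,\qquad R:=2dw.$$
Then $w=o(r)$ and $w^k\le w\rho^{k-1}=\eta$.

*Step 2: corners of $V$.* For a large constant $K$, let $\mathcal K$ be the set of $b\in\mathbb R^d$ such that
$$2V(b)-V(b+Re_i)-V(b-Re_i)>K\eta\quad\text{for some } i.\tag{8}$$
We claim that the part of $\mathcal K$ in a fixed bounded set has measure at most $Cw/\rho$.

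Fix $i$ and a line parallel to $e_i$. Along this line, (7) gives
$$\xi_i(s')-\xi_i(s)\le2C_0(s'-s)^{k-1}\quad\text{for } s<s'.$$
At a point $s$ satisfying (8), it also gives, for $K$ large enough,
$$\xi_i(s-R)-\xi_i(s+R)\ge K\eta/R-2C_0R^{k-1}\ge\rho^{k-1}.$$
Take $N\ge1$ such points in a bounded interval, at mutual distances greater than $2R$. Sum the decreases of $\xi_i$ across these points and its increases across the gaps between them. Since $\xi_i$ is bounded and $s\mapsto s^{k-1}$ is concave, we get $N\rho^{k-1}\le CN^{2-k}$. Thus $N\le C/\rho$, and the claim follows from Fubini's theorem.

*Step 3: covering.* Let $(A,b)\in T(r,\eta)$, and let $U$ be the cube with center $b$ and radius $w$. Suppose that $U$ contains a point $b'\notin\mathcal K$, and put
$$G(c):=V(b')+\langle\xi(b'),c-b'\rangle-V(c).$$
By (7), $G\ge-C\eta$ within distance $R$ of $b'$. Since (8) fails at $b'$, it follows that $G(b'\pm Re_i)\le C\eta$ for all $i$. Each $c\in U$ is a convex combination of these $2d$ points. Applying (7) at $c$ and averaging gives $G(c)\le C\eta$. So $V$ differs from an affine function by at most $C\eta$ on $U$.

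Let $x$ be an $\eta$-minimizer at $b$, and let $\|\Delta\|\le w$. The two numbers
$$\varphi_{b\pm\Delta}(x(\pm\Delta))-V(b\pm\Delta)$$
are nonnegative. By (6) and the preceding paragraph, their sum is less than $C\eta$. Hence $x(\Delta)$ is a $C\eta$-minimizer at $b+\Delta$. Applying this to two $\eta$-minimizers at distance at least $r$, we obtain $\{A\}\times U\subset T(r/2,C\eta)$.

We have shown that the $w$-neighborhood of the $A$-section of $T(r,\eta)$ lies in the union of $\mathcal K$ and the $A$-section of $T(r/2,C\eta)$. Note that $\eta r^{-2}=w/\rho$. By Lemma 5 and Step 2, a bounded part of the first section is covered by at most $N_r(A)$ cubes of side $w$, where
$$\int_{\mathcal A}N_r\le Cw^{1-d}\rho^{-1}.$$
Since $\rho=w^{2/(2+k(m-2))}$, condition (4) and Lemma 1 give (5).

*Step 4: irregular points.* Let $k\ge3/2$. It suffices to show that, for almost every $A$, the set where $\operatorname{rank}Df_A\le p-2$ has dimension at most $p-2$. This is clear if $n\le p-2$.

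Otherwise, cover a bounded region by $O(r^{-n})$ cubes of side $r$. On each cube $Df$ varies by $O(r^{1/2})$. By Lemma 2, the matrices $A$ for which the cube meets the set in question have measure $O(r^{n-p+2})$. The integrated number of such cubes is $O(r^{2-p})$, and Lemma 1 applies. □

The next theorem estimates the exceptional set in the decision space as well.

**Theorem 8.** *Let $S$ be semialgebraic, and let $f\in C^k(\mathbb R^n,\mathbb R^p)$.*

(a) *If $2\le k<p+1$, then $\dim E_k(A)\le\dim X_k(A)\le p+1-k$ for almost every $A$.*

(b) *If $k=p+1$, then, for almost every $A$, all local weak Pareto minimizers of $f_A$ on $S$ are strict of order $p+1$.*

**Proof.** *Step 1: flat arcs.* Let $\bar x\in X_k(A)$, and let $P_0$ be the Taylor polynomial of $f_A-f_A(\bar x)$ at $\bar x$ of degree $\lfloor k\rfloor$. The point $\bar x$ is not isolated in $S$, so the semialgebraic function
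$$\theta(r):=\inf\{(\max P_0(x))^+:x\in S,\ \|x-\bar x\|=r\}$$
is defined for all small $r>0$. Along some sequence $r\to0$ it is $O(r^k)$, and it is $o(r^k)$ there if $k$ is an integer. Near zero, $\theta$ either vanishes or is asymptotic to a multiple of a power of $r$. Thus the same estimate holds as $r\to0$ without restriction.

By semialgebraic choice, there is a continuous arc $x(r)\in S$ with $x(0)=\bar x$, $\|x(r)-\bar x\|=r$ and $\max P_0(x(r))\le\theta(r)+r^{\lfloor k\rfloor+1}$. Hence there are $\varepsilon,\delta>0$ such that
$$\Phi(x)\ge0\quad(x\in S,\ \|x-\bar x\|\le3\delta),\qquad \Phi(x(r))\le\varepsilon r^k\quad(0\le r\le\delta).\tag{9}$$
If $k$ is an integer, any $\varepsilon>0$ can be used, with a suitable $\delta$.

Partition $S$ into finitely many semialgebraic $C^2$ manifolds. Fix one of them, $\Sigma$, of dimension $q$, and a compact set $\Sigma_0\subset\Sigma$. Let $X^{\varepsilon,\delta}(A)$ be the set of $\bar x\in\Sigma_0$ admitting such an arc with (9). For noninteger $k$ we consider only large $\varepsilon$. We shall prove that, for $c\in\Sigma_0$ and small $r$,
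$$\bigl|\{A\in\mathcal A:\ \|\bar x-c\|\le r\text{ for some }\bar x\in X^{\varepsilon,\delta}(A)\}\bigr|\le C\varepsilon r^{k-1+(q-p)^+},\tag{10}$$
where $C$ does not depend on $c,r,\varepsilon,\delta$.

*Step 2: one column of $A$.* Let $A$ and $\bar x$ be as in (10). Between $x(0)$ and $x(r)$, some coordinate $x_j$ covers an interval $I$ of length $r$. We treat each $j$ separately. Write $x=(t,x')$ with $t=x_j$, and $Ax=ta+A'x'$.

Let $P$ be the Taylor polynomial of $f$ at $c$ of degree $\lfloor k\rfloor$. For small $r$, uniformly in $c$, we have $\|f(x)-P(x)\|\le\varepsilon r^k$ whenever $\|x-c\|\le2r$. For $z\in\mathbb R^p$, define
$$W_t(z):=\inf\{\max\,(P(x)+A'x'-z):x\in S,\ \|x-c\|\le2r,\ x_j=t\}.$$
With $y:=f_A(\bar x)$, condition (9) gives $|W_t(y-ta)|\le2\varepsilon r^k$ for $t\in I$. Therefore the segment $\{(t,y-ta):t\in I\}$ lies in
$$Y:=\{(t,z):|t-c_j|\le2r,\ \|z-f(c)-A'c'\|\le Cr,\ |W_t(z)|\le2\varepsilon r^k\}.$$
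This set is semialgebraic of bounded complexity, and it does not depend on $a$. Since $W_t(z+s\mathbf 1)=W_t(z)-s$, we have $|Y|\le C\varepsilon r^{p+k}$. By Lemma 3, for each $A'$ the possible columns $a$ lie in a set of measure at most $C\varepsilon r^{k-1}$.

*Step 3: the remaining columns.* Suppose that $q>p$. Since $\bar x$ is a minimizer, $Df(\bar x)+A$ is not surjective on $T_{\bar x}\Sigma$. Both $Df$ and the tangent spaces are Lipschitz on $\Sigma_0$. Fix a subspace $H\subset T_c\Sigma\cap\{x_j=0\}$ of dimension $q-1$. Then $(Df(c)+A)|_H$ is within $Cr$ of a map of rank at most $p-1$.

This condition involves only $A'$, and $A'\mapsto A|_H$ is an orthogonal projection onto a space of $p\times(q-1)$ matrices. By Lemma 2, the possible $A'$ have measure at most $Cr^{q-p}$. The conditions obtained in Steps 2 and 3 are semialgebraic in $A$, so Fubini's theorem proves (10).

*Step 4: summation.* Cover $\Sigma_0$ by $O(r^{-q})$ cubes of radius $r$ centered in $\Sigma_0$. By (10), the number of these cubes meeting $X^{\varepsilon,\delta}(A)$ is bounded by an integer-valued measurable function $N_r(A)$ with
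$$\int_{\mathcal A}N_r\le C\varepsilon r^{k-1-p}.$$
Lemma 1 and a countable union give (a).

If $k=p+1$, the same estimate shows that $X^{\varepsilon,\delta}(A)\neq\emptyset$ only on a set of outer measure at most $C\varepsilon$. These sets increase as $\delta\to0$, and their union contains every $A\in\mathcal A$ for which $X_{p+1}(A)$ meets $\Sigma_0$. Letting $\varepsilon\to0$ proves (b). □

## 6. Sharpness of the estimates

For $k\ge1$ and $m\ge\max\{k,2\}$, put
$$D(k,m):=\begin{cases}p-2+\dfrac{2}{2+k(m-2)}&\text{if }1\le k\le2,\\[3mm] p-k+\dfrac1{m-k+1}&\text{if }k\ge2.\end{cases}$$
We first construct a scalar function with many degenerate minima along lines.

**Proposition 9.** *Let $0<D'<D(k,m)$. There exist $\delta>0$ and a function $h\in C^k(\mathbb R\times\mathbb R^d)$ with bounded gradient having the following property. For all $a\in\mathbb R^d$ with $\|a\|\le\delta$ and all $v\in[0,1]$, there are $\bar t\in[0,1]$ and $U\subset[0,1]^d$ with $\dim U\ge D'$ such that, for each $\bar u\in U$, the function*
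$$t\mapsto h(t,\bar u+(t-\bar t)a)-vt$$
*has at $\bar t$ a local minimum which is not strict of order $m$.*

**Proof.** Put $\kappa_0:=\max\{k,2\}$. The assumption $D(k,m)>0$ implies $\kappa_0<p+1$.

Let $M\ge32$ be a large power of $2$, and put $B:=128M$ and $\delta:=1/(4M)$. Let $L$ be the least power of $2$ with $ML>B^{\kappa_0-1}$. Define $\kappa$, $N$ and $N_1$ by
$$ML=B^{\kappa-1},\qquad N:=M^d/L,\qquad N_1:=\min\{N,M\}.$$
Then $\kappa>\kappa_0$ and $L>128$. For large $M$, the number $N$ is a power of $2$ greater than $1$.

*Step 1: boxes and affine functions.* A *letter* is a pair $(i,g)\in\{0,\dots,M-1\}\times\{0,\dots,M-1\}^d$. Write
$$g_1+Mg_2+\dots+M^{d-1}g_d=\beta N+\gamma,\qquad 0\le\beta<L,\quad 0\le\gamma<N.$$
We call $\sigma:=iL+\beta$ the *slope digit* of the letter and $\gamma$ its *free digit*. The pairs $(\sigma,\gamma)$ correspond bijectively to the letters. Moreover, $g_1$ is the sum of $\gamma\bmod N_1$ and a number depending only on $\sigma$. Put
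$$q_\sigma(t):=\frac{\sigma t}{ML}-\frac{i^2}{2M^2}.$$

Let $Q_0:=[-1,5]^p$. Its children are its images under the maps $\zeta\mapsto(i,g)/M+\zeta/B$, and they are pairwise disjoint. Iterating gives boxes $Q$ of generation $j$ and scale $r_Q:=B^{-j}$. The inverse of the similarity $Q_0\to Q$ defines local coordinates $(t_Q,u_Q)$.

Define affine functions of $t$ by $\ell_{Q_0}:=0$ and
$$\ell_{Q'}:=\ell_Q+r_Q^\kappa\, q_\sigma(t_Q),$$
where $Q'$ is a child of $Q$ with slope digit $\sigma$. An infinite word determines a point $z=(\bar t,\bar u)\in[0,1]^p$ and a limiting affine function $\ell_z$ with slope $\sum_j\sigma_j(ML)^{-j}$. Both $\bar t$ and $\ell_z$ depend only on the slope digits.

Let $\ell$ belong to a descendant of $Q$ or to a limit point in $Q$. Then
$$\ell-\ell_Q=r_Q^\kappa\,\lambda(t_Q),\quad\text{where}\quad 0\le\lambda'\le1,\quad|\lambda(0)|\le1.\tag{11}$$
Indeed, these bounds are preserved by the recursion $\lambda(t)\mapsto q_\sigma(t)+B^{-\kappa}\lambda(B(t-i/M))$.

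*Step 2: comparison along lines.* Let $z$ be a limit point and $\|a\|\le\delta$. We claim that, at every point of the line $t\mapsto(t,\bar u+(t-\bar t)a)$ lying in a box $Q$,
$$\ell_z\le\ell_Q+6r_Q^\kappa\ \text{ if }z\in Q,\qquad\ell_z\le\ell_Q-10r_Q^\kappa\ \text{ if }z\notin Q.\tag{12}$$
The first inequality follows from (11).

For the second, let $\widehat Q$ be the smallest box containing both $z$ and $Q$. Use its local coordinates, and divide heights by $r_{\widehat Q}^\kappa$. It has distinct children $Q_1\ni z$ and $Q_2\supset Q$. Between them the line changes $u$ by at most $2\delta=1/(2M)$. Children with different $g$ are separated in $u$ by at least $1/M-6/B>1/(2M)$. So the two letters have the same $g$ and different indices $i_1,i_2$.

Put $t_1:=i_1/M$, $t_2:=i_2/M$ and $\Delta:=|t_2-t_1|\ge1/M$. At our point, $|t-t_2|\le5/B\le\Delta/25$. Hence
$$\ell_{Q_2}-\ell_{Q_1}=(t_2-t_1)\Bigl(t-\frac{t_1+t_2}2\Bigr)\ge0.46\,\Delta^2.$$
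By (11),
$$|\ell_z-\ell_{Q_1}|\le\frac{1/B+|t-t_1|}{ML}\le\frac{\Delta^2}{64},\qquad|\ell_Q-\ell_{Q_2}|\le6B^{-\kappa}.$$
The margin required in (12) is at most $10B^{-\kappa}$, and $16B^{-\kappa}\le\Delta^2/1000$. This proves (12).

*Step 3: definition of $h$.* All cutoff functions below are smooth and take values in $[0,1]$. Let $\chi$ be supported in the interior of $Q_0$ and equal to $1$ on $[-\frac12,4]^p$. Put $c_Q:=\ell_Q+6r_Q^\kappa$ and
$$h_0:=c_{Q_0}+\sum_{Q\ne Q_0}\chi(t_Q,u_Q)\,(c_Q-c_{\operatorname{parent}(Q)}).$$

We modify $h_0$ in the boxes of certain generations $J_1<J_2<\cdots$, to be chosen in Step 5. For such a generation $J$, put
$$l_1:=\lfloor(\kappa_0/k-1)J\rfloor+1,\qquad l_2:=\lfloor(m-\kappa_0)J\rfloor+1,\qquad\rho:=B^{-l_1}.$$
Let $F:=\{s+128N_1s':0\le s<128,\ 0\le s'<M/N_1\}$, where $s,s'$ are integers. This set has $B/N_1$ elements, and
$$\{0,\dots,B-1\}=128\{0,\dots,N_1-1\}+F.\tag{13}$$
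Let $l_0$ be the least integer with $N^{l_0}\ge(B/N_1)^{l_2}$. Fix a map of $\{0,\dots,N-1\}^{l_0}$ onto the set of numbers $\sum_{j=1}^{l_2}s_jB^{-j}$ with $s_j\in F$. For a box $Q$ of generation $J$, let $\omega_Q$ be the image of its last $l_0$ free digits. Define
$$P_Q:=\ell_Q+r_Q^\kappa\left[\Bigl(\frac{t_Q-3}{\rho}\Bigr)^2+10\cos2\pi\Bigl(\frac{u_{Q,1}}\rho+\omega_Q\Bigr)\right].$$

Let $\chi_1$ be supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Let $\chi_2$ be supported in $[-\frac12,4]^d$ and equal to $1$ on $[-\frac14,2]^d$. Summing over the boxes of the selected generations, set
$$h:=h_0+\sum_Q\chi_1\Bigl(\frac{t_Q-3}\rho\Bigr)\chi_2(u_Q)\,(P_Q-c_Q).$$
The support of the term indexed by $Q$ misses the children of $Q$, and $h_0=c_Q$ on it.

In each of the two series, the terms of one generation have disjoint supports. At scale $r$, their derivatives of any fixed order $s$ are $O(r^{\kappa-s})$ and $O(r^\kappa(r\rho)^{-s})$, respectively. Since $r\rho\ge B^{-1}r^{\kappa_0/k}$, the contribution of this generation has $C^k$ norm $O(r^{\kappa-\kappa_0})$. Thus $h\in C^k$, and $h$ is constant outside $Q_0$.

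At any point of $Q_0$, the value of $h$ is a convex combination, or a limit, of values of functions $c_Q$ and $P_Q$ for boxes containing that point. At a limit point, $h(z)=\ell_z(\bar t)$. Also $P_Q\ge\ell_Q-10r_Q^\kappa$. By (12), we therefore have $h\ge\ell_z$ on the part of the line through $z$ inside $Q_0$, provided that
$$P_Q\ge\ell_z\text{ on this line for every selected box }Q\ni z.\tag{14}$$

*Step 4: choice of the free digits.* Fix $a$ and $v$, and fix the slope digits by an expansion $v=\sum_j\sigma_j(ML)^{-j}$. This determines $\bar t$ and $\ell_z$, and the slope of $\ell_z$ is $v$.

Let $Q\ni z$ be a selected box of generation $J$, and let $\lambda$ be given by (11) for $\ell=\ell_z$. Substitute $t_Q=3+\rho\tau$. The minimum of $r_Q^{-\kappa}(P_Q-\ell_z)$ on the line equals $\Gamma(y)$, where
$$\Gamma(y):=\min_{\tau\in\mathbb R}\bigl[\tau^2+10\cos2\pi(y+a_1\tau)-\lambda(3+\rho\tau)\bigr],$$
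$$y:=\frac{u_{Q,1}(z)+a_1(3-t_Q(z))}{\rho}+\omega_Q.$$
The function $\Gamma$ does not depend on the free digits. It has period $1$ and Lipschitz constant $20\pi$. Since $|a_1|\le1/128$, differentiation shows that the minimum is attained with $|\tau|<1$. By (11),
$$\Gamma(-\tfrac12)\le-6,\qquad\Gamma(0)\ge6+\min_\tau\,(0.98\,\tau^2-|\tau|)>5.$$
Let $y_0$ be the largest zero of $\Gamma$ in $[-\frac12,0]$. Then $y_0<-1/20$, and so
$$0\le\Gamma(y)\le40\pi B^{-l_2}\quad\text{if } y\in[y_0,y_0+2B^{-l_2}]+\mathbb Z.\tag{15}$$

Modulo $1$, we have
$$y\equiv y_*+\omega_Q+\sum_{j\ge1}128\,(\gamma_{J+l_1+j}\bmod N_1)\,B^{-j},$$
where $y_*$ does not depend on the free digits. The terms with $j>l_2$ have sum in $[0,B^{-l_2}]$. By (13), the remaining terms together with $\omega_Q$ can be made equal to any multiple of $B^{-l_2}$ in $[0,1)$. We can therefore ensure the condition on $y$ in (15) by prescribing
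$$\gamma_j\ \text{ for }J-l_0<j\le J,\qquad\gamma_j\bmod N_1\ \text{ for }J+l_1<j\le J+l_1+l_2.\tag{16}$$
This works whatever the other free digits are.

Let $U$ consist of all $\bar u$ whose digits satisfy (16) for every selected $J$. For these points, (15) gives (14), so $\bar t$ is a local minimizer. In each selected box $Q\ni z$ we have $h=P_Q$ at the point of the line realizing $\Gamma(y)$. At this point,
$$r_Q\le t-\bar t\le4r_Q,\qquad h-\ell_z\le40\pi r_Q^{\kappa}B^{-l_2}\le40\pi r_Q^{m+\kappa-\kappa_0}=o(r_Q^m).$$
Thus the minimum is not strict of order $m$.

*Step 5: the dimension of $U$.* Put $\nu:=\log_BN$, $\nu_1:=\log_BN_1$ and $\mu:=m-\kappa_0$. As $M\to\infty$,
$$\nu\to\nu_*:=p+1-\kappa_0,\qquad\nu_1\to\min\{\nu_*,1\}.$$
In this notation,
$$D(k,m)=\nu_*-\frac{\mu}{\mu+\kappa_0/k},\qquad \lim_{J\to\infty}\frac{l_0}J=\frac{\mu(1-\nu_1)}\nu.$$
If $\nu_*\ge1$, the last limit tends to zero as $M\to\infty$. If $\nu_*<1$, then $\kappa_0=k$, and $D(k,m)>0$ means that $\mu(1-\nu_*)<\nu_*$. In both cases the limit is less than $1$ for large $M$. We can thus choose the generations so that $J_s/J_{s+1}\to0$ and the index ranges in (16) are positive and pairwise disjoint.

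Let $K_j$ be the number of admissible strings $(\gamma_1,\dots,\gamma_j)$. Distinct strings give parts of $U$ at distance at least $B^{-j}$. The mass distribution principle [15], applied to the uniform product measure, yields
$$\dim U\ge\liminf_{j\to\infty} j^{-1}\log_BK_j.$$
An unrestricted position contributes $\nu$ to $\log_BK_j$. A position in the first range of (16) loses $\nu$, and a position in the second loses $\nu_1$. Losses from earlier selected generations are $o(J)$.

If $\nu_*\ge1$, the accumulated loss divided by $j$ is at most
$$\frac{l_0\nu}J+\frac{l_2}{J+l_1+l_2}+o(1).$$
If $\nu_*<1$, then $l_1=1$ and, for large $M$, $\nu_1=\nu$. The ratio is then largest, up to $o(1)$, at $j=J+l_1+l_2$, where the loss is $l_2+o(J)$. In either case, the resulting lower bound for $\dim U$ tends to $D(k,m)$ as $M\to\infty$. □

**Theorem 10.** *For every $k\ge1$ there exists $f\in C^k(\mathbb R^p,\mathbb R^p)$ such that, with $S=\mathbb R^p$,*
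$$\dim E_m(A)\ge D(k,m)$$
*for every $A$ and every $m\ge\max\{k,2\}$ with $D(k,m)>0$. This remains true if only the values of regular local Pareto minimizers are counted.*

**Proof.** Fix $m$ and $D'$, and take $h$ from Proposition 9. Put $\Lambda:=1+\sup\|\nabla h\|$ and
$$f(t,u):=\Bigl(u_1,\dots,u_d,\ h(t,u)-\tfrac12t-\Lambda\sum_{i=1}^du_i\Bigr).$$
Let $A$ be small, and let $b$ denote the first $d$ components of $f_A$. Then $(t,b)$ is a linear coordinate system, in which the last component $H(t,b)$ of $f_A$ is strictly decreasing in each $b_i$. The level sets of $b$ are lines of a common slope $a$ with $\|a\|\le\delta$. On each of them $H$ equals $h-vt$ plus a constant, where $v\in[0,1]$ depends only on $A$.

Take $\bar t$ and $U$ for this pair $(a,v)$. Let $\bar u\in U$, and let $\bar b$ be the value of $b$ at $(\bar t,\bar u)$. For $b\le\bar b$ and $t$ near $\bar t$,
$$H(t,b)\ge H(t,\bar b)\ge H(\bar t,\bar b),$$
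and the first inequality is strict unless $b=\bar b$. Thus $(\bar t,\bar u)$ is a regular local Pareto minimizer. On the line $b=\bar b$ we have $\Phi=H-H(\bar t,\bar b)$ near $\bar t$, so this minimizer is not strict of order $m$. The map $\bar u\mapsto\bar b$ is an affine isomorphism. Hence these values form a set of dimension at least $D'$, for all $A$ in a neighborhood of zero.

Subtracting a linear map from $f$ moves this neighborhood to any prescribed matrix. Countably many such maps cover all matrices, all rational $m$ and all rational $D'$. Restrict each map to a neighborhood of $[0,1]^p$, translate these neighborhoods to disjoint, locally finite positions, and glue with cutoff functions. A translation changes the values of $f_A$ only by a constant. Irrational $m$ are covered by the monotonicity of $E_m$ and the continuity of $D(k,\cdot)$. □

We have
$$D(1,m)=p-2+\frac2m,\qquad D(m,m)=p+1-m,$$
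and $D(k,m)$ equals (5) for $1\le k\le2$. So the dimension bounds in Theorems 6, 7 and 8 are all attained, for almost every $A$.

**Corollary 11.** *Let $n=p\ge2$ and $S=\mathbb R^p$.*

(a) *For every $k<p+1$ there is $f\in C^k$ such that, for every $A$, uncountably many local Pareto minimizers of $f_A$ are not strict of order $p+1$.*

(b) *There is $f\in C^p$ such that, for every $A$ and every $m$, uncountably many local Pareto minimizers of $f_A$ are not strict of order $m$.*

**Proof.** In (a) we may assume that $k=p+\alpha$ with $0<\alpha<1$. Then
$$D(k,p+1)=\frac{(1-\alpha)^2}{2-\alpha}>0.$$
For (b), note that $D(p,m)=1/(m-p+1)>0$ for all $m\ge p$. □

**Remark 12.** Consider unconstrained $C^k$ problems with $2<k<p+1$ and $m>k$. Theorems 7 and 8 give the upper bound
$$\min\Bigl\{p+1-k,\ p-2+\frac1{m-1}\Bigr\},$$
which is larger than $D(k,m)$. We do not determine the exact value in this range. We also do not know whether regularity can be omitted from Theorem 7 when $1<k<3/2$.

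## 7. Characterizations of local Pareto minima

We finally return to optimality conditions. Let $\Phi^S$ equal $\Phi$ on $S$ and $+\infty$ elsewhere. Its lower derivative of order $m$ in the sense of [1] is
$$\underline d^{\,m}\Phi^S(\bar x;y):=\liminf_{(t,v)\to(0^+,y)}\frac{\Phi^S(\bar x+tv)}{t^m}.$$
For a point $\bar x\in S$ and the objective $f_A$, consider the following conditions:

(i) $\bar x$ is a local weak Pareto minimizer;

(ii) $\bar x$ is a strict local Pareto minimizer of order $m$;

(iii) $\underline d^{\,m}\Phi^S(\bar x;y)>0$ for all $y\ne0$.

**Theorem 13.** (a) *Let $f$ and $S$ be arbitrary, and let $m\ge2$. For almost every $A$, conditions* (i)–(iii) *are equivalent whenever $f_A(\bar x)$ lies outside a certain $\mathcal H^{p-1}$-null set of dimension at most $p-2+2/m$. This dimension cannot be lowered, even for unconstrained $C^1$ problems.*

(b) *Let $f\in C^{p+1}$, let $S$ be semialgebraic, and let $m=p+1$. For almost every $A$, conditions* (i)–(iii) *are equivalent at every $\bar x\in S$. The class $C^{p+1}$ cannot be replaced by $C^k$ for any $k<p+1$.*

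**Proof.** Clearly (ii) implies both (i) and (iii). If (ii) fails, there are $x_l\to\bar x$ in $S\setminus\{\bar x\}$ with $\Phi(x_l)<\|x_l-\bar x\|^m/l$. Any cluster point of $(x_l-\bar x)/\|x_l-\bar x\|$ then violates (iii). Thus (ii) and (iii) are always equivalent, as in [1]. Condition (i) implies (ii) unless $\bar x\in X_m(A)$. The assertions now follow from Theorems 6, 8 and 10 and Corollary 11. □

In particular, under their hypotheses on the constraints, the necessary conditions of [3, Theorem 11] hold at every local weak Pareto minimizer covered by Theorem 13. Strictness no longer has to be assumed there.
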